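\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}

\begin{document}

\title{Error-correcting best-response mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous best-response dynamics can amplify mistakes. Ferraioli and Penna
showed that a mistake probability $p$ exponentially small in the number of
players can keep an NBR-solvable game away from its equilibrium. We ask how
large $p$ can be if the players, who still see only each other's strategies,
have private coins and a finite, reliable memory.

If every player has at least three strategies, the threshold is exactly $1/2$.
For every $p<1/2$ and $\delta>0$ we give a self-stabilizing mechanism under
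which, for every fair non-adaptive schedule and after polynomially many rounds,
each player is away from her equilibrium strategy with probability at most
$p+\delta$. If some player has only two strategies, the threshold is at least
$1/100$ but strictly smaller than $1/2$. If players can only recall a bounded
number of recent profiles, it remains exponentially small. In games with clear
outcome the mechanism is approximately incentive compatible, provided that a
deviating player cannot avoid trembling. Without the polynomial time bound, the
thresholds extend to all games with a pure Nash equilibrium.
\end{abstract}

\section{Introduction}
A distributed protocol has to work without a common clock, from a corrupted
initial state, and with participants who have interests of their own. Nisan,
Schapira, Valiant and Zohar~\cite{NSVZ} identified a class of games, the
NBR-solvable ones, in which repeatedly playing a best response meets these
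demands. The class includes models of interdomain routing and of congestion
control, and it comes with two guarantees:
\begin{itemize}
\item \emph{Convergence.} The equilibrium is reached from every initial
profile, in a number of rounds that does not depend on the schedule.
\item \emph{Incentive compatibility.} If the game has a clear outcome, no
player gains in the long run by following another rule.
\end{itemize}
Ferraioli and Penna~\cite{FP} let each update be a mistake with probability at
most $p$. They proved that convergence survives if
$p=O(1/(\eta R\,\ell\log\ell))$, where $R$ is the length of a round, $\eta$
bounds the number of simultaneous updates, and $\ell$ is the length of an
elimination sequence. They also gave a game and a schedule in which a mistake
probability exponentially small in the number $n$ of players keeps the dynamics
away from the equilibrium.

In that example the players believe whatever they see, so one player's mistake
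is passed on to the others. This suggests a question about the design of the
protocol:
\begin{quote}
\emph{Can the players filter out each other's mistakes under every schedule,
and up to which mistake probability?}
\end{quote}
The obvious remedy is to look several times and take a majority. It fails
because a player cannot tell whether what she reads is new. A thousand equal
readings may come from a thousand updates of another player, or from a single
mistaken one.

\paragraph{Our contribution.}
We consider mechanisms in which each player is a randomized finite automaton
that knows her own utility function and reads the current profile when she is
selected. There are no messages and no clocks, and the initial memories are
arbitrary. As in~\cite{FP}, the schedule is non-adaptive, while mistakes may
depend on the whole history. They affect the strategies played, not the
memories. A mechanism \emph{corrects} mistakes if, after a number of rounds
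independent of the schedule, the strategies that the players \emph{intend} to
play form an equilibrium with probability at least $1-\delta$. Each player is
then off the equilibrium with probability at most $p+\delta$, so mistakes are
essentially not amplified.
\begin{itemize}
\item \emph{Convergence.} If all players have at least three strategies, every
$p<1/2$ can be corrected in NBR-solvable games within polynomially many rounds
(Theorem~\ref{th:positive}), and $p=1/2$ cannot be corrected
(Theorem~\ref{th:half}). The players make rare mistakes on purpose. To decide
between two candidates for the strategy of another player, an observer waits
until she sees a \emph{third} strategy and records which candidate appears
next. That observation is necessarily new.

Against a player with two strategies this test is unavailable, and the
difference is real: the threshold drops strictly below $1/2$
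(Theorem~\ref{th:binary}). An interactive test still corrects every
$p\le 1/100$, whatever the number of players (Theorem~\ref{th:positive}).

The kind of memory matters. If players only recall their last $k$ readings,
then for every $k$ the threshold is exponentially small in $n$
(Theorem~\ref{th:recall}).

\item \emph{Incentive compatibility.} In games with clear outcome and utilities
in $[0,1]$, a deviating player gains at most $2(np+\delta)$, provided that she
keeps playing each strategy with a small probability (Theorem~\ref{th:ic}). The
bound involves neither the schedule nor the elimination sequence.
\end{itemize}
Finally, the same mistake probabilities can be corrected in all games with a
pure Nash equilibrium, though without the polynomial time bound
(Theorem~\ref{th:general}).

\paragraph{Related work.}
The closest work is~\cite{FP}, whose model of mistakes contains those of
Kandori, Mailath and Rob~\cite{KMR} and of Young~\cite{Young}. It analyzes the
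best-response rule itself, whereas we optimize over protocols.
Theorem~\ref{th:recall} extends its negative example.

Hart and Mas-Colell~\cite{HM} showed that, in synchronous play without
mistakes, two periods of recall let uncoupled players find a pure equilibrium.
Babichenko~\cite{Bab} studied uncoupled automata. Jaggard, Lutz, Schapira and
Wright studied the recall needed for synchronous
self-stabilization~\cite{JLSW14}, where they propose to investigate memory in
asynchronous environments, and proved non-convergence results for asynchronous
dynamics with bounded recall~\cite{JLSW17}. These results do not concern
mistakes.

Correcting noise by majority goes back to von Neumann~\cite{vN}. Feinerman,
Haeupler and Korman~\cite{FHK} treat noisy broadcast with synchronous random
interactions. Censor-Hillel, Gelles and Haeupler~\cite{CGH} make asynchronous
message-passing protocols robust to corrupted messages. There the noise neither
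creates nor deletes messages, so a node always knows that it has received
something new, which our players do not know.

Three ingredients of our mechanisms are borrowed. Waiting to hear from
everybody is the idea behind synchronizers~\cite{Awe}. Separating long
statistical tests from rare changes of strategy is in the spirit of Foster and
Young~\cite{FY}. The search rule of Section~\ref{sec:general} adapts that
of~\cite{HM}.

\section{Definitions}\label{sec:defs}
There are $n\ge2$ players. Player $i$ has a strategy set $S_i\supseteq\{0,1\}$
of size at most $m$, and a utility function $u_i$ on $S=\prod_iS_i$. By
equilibrium we mean pure Nash equilibrium.

\paragraph{Games.}
We use the following notions of~\cite{NSVZ}, in the form given in~\cite{FP}. A
strategy is a \emph{never best-response} (NBR) if it is a best response to no
profile of the other players. An \emph{elimination sequence} is a chain of
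subgames $G=G_0\supsetneq G_1\supsetneq\cdots$ in which $G_{k+1}$ arises from
$G_k$ when one player removes strategies that are NBR in $G_k$. Its length is
less than $nm$.

\begin{definition}[NBR-solvable game, clear outcome]
A game is \emph{NBR-solvable} if some elimination sequence ends in a single
profile $x^*$, which is then the unique equilibrium. It has a \emph{clear
outcome} if for each player $i$ there is such a sequence in which $x^*$
maximizes $u_i$ over the first subgame $G_k$ from which $i$ removes strategies.
\end{definition}

\paragraph{Schedules.}
A \emph{schedule} selects a set of players at each step $t=1,2,\dots$. It is
fixed in advance and fair, that is, it selects every player infinitely often.
Randomized non-adaptive schedules are covered by conditioning. The steps at
which a player is selected are her \emph{activations}. Time is divided into
consecutive \emph{rounds}, each of which ends as soon as every player has been
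selected in it. ``Within $y$ rounds after step $t$'' means after $t$ and by the
end of the $y$-th round following the round of $t$.

\paragraph{Mechanisms and mistakes.}
Let $X^t$ be the profile after step $t$. A \emph{protocol} is a randomized
automaton with finitely many memory states. When player $i$ is selected at step
$t$, her protocol reads $X^{t-1}$, tosses fresh private coins, updates its
memory and outputs an \emph{intended} strategy $Y_i^t$. She then plays $X_i^t$,
and she makes a \emph{mistake} if $X_i^t\ne Y_i^t$. For a player who is not
selected, $X_i$, $Y_i$ and the memory do not change. We write $\HH_t$ for the
entire history up to step $t$, memories and coins included.

Mistakes are \emph{$p$-imperfect} if each player selected at step $t$ makes a
mistake with probability at most $p$, conditionally on $\HH_{t-1}$ and on the
players' coins at step $t$. Nothing else is assumed. In particular,
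simultaneous mistakes may be correlated.

A \emph{mechanism} for $S$ gives each player $i$ a protocol that depends on the
game only through $u_i$. It has \emph{bounded recall} if the memory of each
protocol is the list of the last $k$ profiles it has read, for some $k$.

\begin{definition}[correcting mechanism]
A mechanism is \emph{$(p,\delta)$-correcting in $T$ rounds} on a class of games
if
\[
 \Pr(Y^t\text{ is an equilibrium})\ge1-\delta
\]
for all games in the class, all schedules, all initial profiles and memories,
all $p$-imperfect mistakes, and all steps $t$ after the first $T$ rounds. It is
\emph{$(p,\delta)$-correcting} if this holds for some $T$. Unless stated
otherwise, the class consists of the NBR-solvable games on $S$. The
\emph{threshold} $p^*(S)$ is the supremum of those $p$ for which a
$(p,\delta)$-correcting mechanism exists for every $\delta>0$.
\end{definition}

The last activation of a player up to step $t$ is a fixed step. Hence
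$\Pr(X_i^t\ne Y_i^t)\le p$ after the first round, and a correcting mechanism
gives
\begin{equation}\label{eq:actual}
 \Pr(X_i^t\ne x_i^*)\le p+\delta,\qquad \Pr(X^t\ne x^*)\le np+\delta .
\end{equation}

\section{Convergence properties}
Our main result follows from Theorems~\ref{th:half}, \ref{th:binary}
and~\ref{th:positive} below.

\begin{theorem}\label{th:main}
If every player has at least three strategies, then $p^*(S)=1/2$. Otherwise
$1/100\le p^*(S)<1/2$.
\end{theorem}

\subsection{Negative results}
We begin by showing that no rule based on a window of recent readings removes
the exponential amplification.

\begin{theorem}\label{th:recall}
For any $S$, no mechanism with bounded recall is $(p,1/20)$-correcting if
$p\ge\frac1{10}(2/3)^{n-1}$.
\end{theorem}

\begin{proof}
Suppose that one is. We may take $p=\frac1{10}(2/3)^{n-1}\le1/15$. Let mistakes
occur independently with probability $p$ and lead to a uniformly random
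unintended strategy. We use the game of~\cite{FP}: the unique best response of
$i$ is $1$ if all $j<i$ play $1$, and $0$ otherwise. It is NBR-solvable, with
equilibrium $(1,\dots,1)$.

A \emph{block} of $i$ consists of $N$ consecutive steps that select only $i$.
Fix the strategies $x_{-i}$ of the others. After $k$ steps of the block, the
memory of $i$ is determined by her own recent plays, and at each step she plays
each strategy with probability at least $p/m$. So, as $N\to\infty$, the law of
$Y_i$ at the end of the block tends to a limit that depends only on $x_{-i}$.

This limit gives probability at least $19/20$ to the best response. Indeed, $i$
uses the same protocol in the NBR-solvable game in which she keeps her utility
and the others have strictly dominant strategies $x_{-i}$. In that game, cycle
through the players in blocks and let only $i$ make mistakes. At the end of a
late block of $i$, with probability at least $19/20$, we have $X_{-i}=x_{-i}$
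and $Y_i$ is the best response.

Since $19/20-1/15>7/8$, we can fix $N$ so that, whatever precedes a block of
$i$, both $Y_i$ and $X_i$ are the best response at its end with probability at
least $7/8$. Define sequences of blocks by $\pi_1=1$ and
$\pi_i=\pi_{i-1}\,i\,\pi_{i-1}$. Let $e_i$ be the minimum, over initial states,
of the probability that some $j\le i$ does not play $1$ after $\pi_i$. Then
$e_1\ge p$ and
\[
 1-e_i\le\left(1-\tfrac78e_{i-1}\right)(1-e_{i-1}),
 \qquad\text{so}\qquad
 e_i\ge\min\left\{\tfrac37,\tfrac32e_{i-1}\right\}.
\]
Thus $e_{n-1}\ge1/15$. If the schedule repeats $\pi_{n-1}\,n$, then every block
of $n$ ends with $Y_n=0$ with probability at least
$\frac78\cdot\frac1{15}>\frac1{20}$, a contradiction.
\end{proof}

The next two theorems apply to all mechanisms.

\paragraph{The games.}
For $w\in\{0,1\}$, let $G^w$ be a game in which $w$ is strictly dominant for
player $1$, player $2$ gets $1$ if she matches player $1$ and $0$ otherwise,
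and $0$ is strictly dominant for everybody else. Both games are NBR-solvable,
and the equilibrium strategy of player $2$ in $G^w$ is $w$. Players $2,\dots,n$
have the same utilities, and hence the same protocols, in the two games.

\begin{theorem}\label{th:half}
For any $S$ and $\delta<1/2$, no mechanism is $(1/2,\delta)$-correcting.
\end{theorem}

\begin{proof}
Run both protocols of player $1$, the one for $G^0$ and the one for $G^1$, on
the profiles she reads. At each activation let her play the output of one of
them, chosen by a fair coin. Let the others make no mistakes. This one process
is a run with $\frac12$-imperfect mistakes in both games, and $Y_2^t$ cannot
equal each of $0$ and $1$ with probability above $1/2$.
\end{proof}

\begin{theorem}\label{th:binary}
Let $|S_1|=2$, $\Sigma=S_2\times\dots\times S_n$ and
$p=\frac12-\frac1{100|\Sigma|}$. Then no mechanism is $(p,1/10)$-correcting.
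\end{theorem}

If player $1$ is very slow, the others cannot measure how long she stays at $0$
or at $1$. They can only learn from what they were doing when she switched. The
following lemma lets the mistakes erase this information. For $a,c\in\Sigma$
put
\[
 Q(a\mid c)=\tfrac34\,\mathbf 1[a=c]+\tfrac1{4|\Sigma|}.
\]

\begin{lemma}\label{le:jam}
Let $p$ be as in Theorem~\ref{th:binary}, and for $a\in\Sigma$ let
$I_a\subseteq[0,1]$ be a closed interval of length $p$. There are
$\alpha\in[p,1-p]$, distributions $M(\cdot\mid c)$ on $\Sigma$ with
$M(c\mid c)\ge1-p$, and numbers $x(c,a)\in I_a$, such that
\[
 M(a\mid c)\,x(c,a)=\alpha\,Q(a\mid c)\qquad\text{for all }a,c\in\Sigma .
\]
\end{lemma}

\begin{proof}
Each $I_a$ meets $[p,1-p]$. If the $I_a$ meet pairwise, they have a common
point $\alpha\in[p,1-p]$, and we take $x\equiv\alpha$ and $M=Q$.

Otherwise two of them are disjoint. Put $\gamma=\frac12-p\le\frac1{200}$. The
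lower of the two contains $[2\gamma,p]$, hence $1/4$, and the upper one
contains $3/4$. Fix $c$ and start from any values $x(c,a)\in I_a\cap[p,1-p]$.
The sum $\sum_aQ(a\mid c)/x(c,a)$ lies in $[\frac1{1-p},\frac1p]$, so it is
within $5\gamma$ of $2$. Note that $Q\ge25\gamma$. Moving the value in the
lower interval to $1/4$ raises the sum by at least
$25\gamma(4-\frac1p)>5\gamma$. Moving the value in the upper interval to $3/4$
lowers it by at least $25\gamma(\frac1{1-p}-\frac43)>5\gamma$. By continuity we
can make the sum equal to $2$ while changing one term by at most $5\gamma$. Now
take $\alpha=1/2$ and $M(a\mid c)=Q(a\mid c)/(2x(c,a))$. Then
$M(c\mid c)\ge\frac12\big(\frac3{4(1-p)}-5\gamma\big)>0.7>1-p$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{th:binary})]
Suppose that a mechanism is $(p,1/10)$-correcting in $T$ rounds. Call players
$2,\dots,n$ the \emph{observers}. Their joint \emph{state} consists of their
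memories and of their intended and played strategies. Each round of the
schedule has $N$ steps that select all the observers, followed by one step that
selects player $1$.

\emph{The mistakes.} Let $v$ be the strategy of player $1$ at the start of a
round. Let $g_a$ be the probability that, with her current memory, she intends
$1-v$ when the observers play $a$. By a choice of her mistake probabilities,
the probability that she actually \emph{switches} to $1-v$ can be made any
number in $I_a=[(1-p)g_a,\,(1-p)g_a+p]$. Apply Lemma~\ref{le:jam} to these
intervals. When the observers intend $c$, let them play $a$ with probability
$Q(a\mid c)$ in the first $N-1$ steps and with probability $M(a\mid c)$ in the
$N$-th. Then let player $1$ switch with probability $x(c,a)$, where $c$ and $a$
are those of the $N$-th step. These mistakes are $p$-imperfect.

Let $P_v$ be the transition matrix of the observers' state for one step in
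which player $1$ shows $v$ and mistakes follow $Q$. It is the same in $G^0$ and
$G^1$. Given the history before a round that starts in state $\omega$,
Lemma~\ref{le:jam} and the positivity of $Q$ imply:
\begin{enumerate}
\item[(1)] a switch has probability $\alpha\ge p$ and is independent of the
first $N-1$ steps;
\item[(2)] given a switch, the state at the end of the round has law
$P_v^N(\omega,\cdot)$;
\item[(3)] in any case, every transition of the state has positive probability
under $P_v$.
\end{enumerate}

\emph{The observers learn nothing.} Let $r$ be a common multiple of the periods
of all recurrent classes of $P_0$ and $P_1$, and let $N\to\infty$ through
multiples of $r$. The recurrent classes $C$ of $P_v^r$ are aperiodic, and
\[
 P_v^N(\omega,\cdot)\to\Pi_v(\omega,\cdot):=\sum_C\beta_C(\omega)\,\pi_C ,
\]
where $\pi_C$ is the stationary law on $C$ and $\beta_C(\omega)$ is the
probability of absorption in $C$.

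Cut the sequence of rounds after each switch, and call the pieces
\emph{spells}. We claim that a spell starting from $(\omega,v)$ ends in a state
whose law is $\Pi_v(\omega,\cdot)+o(1)$, uniformly in the earlier history.
Given a switch in its first round, this is~(2). Given no switch in its first
round, by~(1) the state after $N-r$ steps lies in $C$ with probability
$\beta_C(\omega)+o(1)$. By~(3) it is then in $C$ at the end of every round of
the spell. By~(2), the final state then has law $\pi_C+o(1)$, in whichever
later round the switch occurs. This proves the claim.

Start both games from the same profile and the same state of the observers. Fix
$J>6T$ so large that, by~(1), the first $J$ spells take at most $3J$ rounds
with probability at least $0.99$. By the claim, for each $k\le J$ the laws of
$Y_2$ at the end of the $k$-th spell in the two games differ by $o(1)$. So for
large $N$ there is a $w$ such that, in $G^w$, an expected number at least
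$0.49J$ of the first $J$ spells end with $Y_2\ne w$. Hence an expected number
at least $0.48J$ of the first $3J$ rounds end with $Y_2\ne w$. But the
mechanism guarantees that this number is at most $T+0.3J<0.48J$.
\end{proof}

\subsection{A positive result}
Call $p$ \emph{admissible} for $S$ if $p\le1/100$, or if $p<1/2$ and every
player has at least three strategies. From now on $\gamma=\frac12-p$.

\begin{theorem}\label{th:positive}
For every $S$, every admissible $p$ and every $0<\delta<1$, there is a
mechanism that is $(p,\delta)$-correcting in a number of rounds polynomial in
$n$, $m$, $1/\delta$ and $1/\gamma$. Each player uses
$O(n\log m+\log\frac1{\gamma\delta})$ bits of memory.
\end{theorem}

\paragraph{The mechanism.}
Player $i$ keeps a \emph{plan} $h_i\in S_i$ and a \emph{belief} $b_{ij}\in S_j$
for each $j\ne i$. She also has a \emph{mode}: she is either \emph{idle} or she
\emph{echoes} a pair $(j,g)$ with $j\ne i$ and $g\in S_j$. Players with at
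least three strategies are always idle. At each activation she first advances
the program described below, and then chooses her intended strategy:
\begin{itemize}
\item With probability $q$ she \emph{trembles} and intends a uniformly random
strategy other than $h_i$.
\item If she does not tremble, echoes $(j,g)$, and reads $X_j\ne g$, she
intends a uniformly random one of her two strategies.
\item In all other cases she intends $h_i$.
\end{itemize}
The program is made of \emph{waits}. The condition of a wait is tested on the
profile read at each activation, starting with the activation after the one at
which the previous wait ended. The program repeats \emph{epochs}. In an epoch,
$i$ \emph{examines} each $j\ne i$ in turn, as follows.
\begin{itemize}
\item \emph{If $|S_j|\ge3$.} In a \emph{duel} between $b,c\in S_j$ she waits
until $X_j\notin\{b,c\}$, and then until $X_j\in\{b,c\}$. The strategy seen
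wins. She runs a knockout tournament on $S_j$ with $|S_j|-1$ matches, each
decided by the majority of $K$ duels, with ties broken arbitrarily. She sets
$b_{ij}$ to the winner.
\item \emph{If $|S_j|=2$.} In a \emph{trial} of $b\in S_j$ she waits until
$X_j=b$, and then until $X_j\ne b$. Let $\tau_0<\tau_1<\cdots$ be her
activations from the one that ends the first wait, and let $\tau_N$ end the
second. The trial is a \emph{hit} if she trembled at $\tau_{N-1}$, or if
$N\ge2$ and she trembled at $\tau_{N-2}$. For each $b$ she runs $K$ trials, and
she sets $b_{ij}=b$ if more than $5.35\,qK$ of them are hits.
\end{itemize}
At the end of an epoch she tosses independent coins for three actions. With
probability $\lambda$ she \emph{revises}: her plan becomes a best response to
her beliefs. If she has two strategies, then with probability $\mu$ she becomes
idle, and after that, with probability $\nu$, she starts to echo a uniformly
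random pair.

The idea of a trial is that $j$ soon leaves a strategy other than her plan,
whatever $i$ does. When $j$ echoes $(i,h_i)$, on the other hand, a tremble of
$i$ makes her much more likely to leave her plan. Two activations of $i$ are
inspected because the two players may be selected together.

\paragraph{The parameters.}
Let $\ell=nm$, $q=\min\{10^{-3},\gamma/2,\delta/(4n)\}$ and $\sigma=q/(2m)$.
For an integer $L\ge10$ define, row by row,
\begin{align*}
 K&=\lceil 8L/q^2\rceil, & W&=2\lceil4nmK/\sigma\rceil, & \mu&=1/(100W),\\
 B&=2LW/\mu, & \nu&=1/\lceil100nB/\delta\rceil, & D&=4nmLB/\nu,\\
 V&=2n(\ell+1)LW, & \lambda&=1/\lceil4n(V+1)(D+2)/\delta\rceil, &
 F&=2LW/\lambda,
\end{align*}
and $T=(\ell+1)F$. Take the least $L\ge10$ for which
\begin{equation}\label{eq:L}
 28\,n^3m\,T^2e^{-L}\le\delta .
\end{equation}
Since $T$ is bounded by a polynomial in $L,n,m,\ell,1/q$, we have
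$L=O(\log(nm\ell/q))$. This gives the bounds on time and memory in
Theorem~\ref{th:positive}.

\medskip
We make two conventions. First, under the mechanism every strategy is intended
with probability at least $q/m$. So each player $j$ selected at step $t$
satisfies
\begin{equation}\label{eq:floor}
 \Pr(X_j^t=b\mid\HH_{t-1})\ge\sigma\qquad\text{for all }b\in S_j .
\end{equation}
For later use, the lemmas allow one player to follow an arbitrary rule that
satisfies~\eqref{eq:floor}. Players who follow the mechanism are called
\emph{honest}. The lemmas also hold for every positive integer $\ell$
for which~\eqref{eq:L} holds, and for every way of choosing the new plan in a
revision.

Second, some estimates are proved with certain actions \emph{suspended},
meaning that their coins are ignored. Such an estimate applies to the true
dynamics until the first suspended action occurs, because the two dynamics can
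be run with the same coins and mistakes until then. (From that step on, let the
suspended dynamics have no mistakes, and let a deviating player play
uniformly.) The belief updates made at that step are covered too, since they
precede the coin tosses.

\begin{lemma}\label{le:time}
For every honest player and every step $t$, conditionally on $\HH_t$:
\begin{enumerate}
\item[(a)] at most one of her epochs ends in any round;
\item[(b)] her current epoch ends within $W$ rounds after $t$ with probability
at least $1-e^{-L}$;
\item[(c)] an action of probability $x\in\{\lambda,\mu,\nu\}$ occurs within $y$
rounds after $t$ with probability at most $(y+1)x$. If it is available to her,
it occurs within $2LW/x$ rounds with probability at least $1-e^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let consecutive epochs end at steps $s<s'$. At her activations in $(s,s']$
she reads two different strategies of every other player. So every player is
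selected in $[s,s'-1]$, and the round of $s$ ends before $s'$.

(b) Split the $W$ rounds after the round of $t$ into pairs. Consider the wait
pending at the start of a pair, say on player $j$, and the waiting player's
first activation $\tau$ in the second round of the pair. The last activation of
$j$ before $\tau$ is a fixed step of the pair. By~\eqref{eq:floor}, the wait
ends by step $\tau$ with conditional probability at least $\sigma$. An epoch
has at most $2nmK$ waits, and $\sigma W/2\ge4nmK$. By Chernoff's bound the
failure probability is at most $e^{-nmK/2}\le e^{-L}$.

(c) The upper bound follows from (a). By (b), the action occurs in each block
of $W$ rounds with conditional probability at least $x/2$, and
$(1-x/2)^{2L/x}\le e^{-L}$.
\end{proof}

\begin{lemma}\label{le:exam}
Let revisions be suspended, and let an honest player $i$ begin to examine an
honest player $j$. Conditionally on the history so far:
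\begin{enumerate}
\item[(a)] the examination sets $b_{ij}$ to a value other than $h_j$ with
probability at most $me^{-L}$;
\item[(b)] if $|S_j|=2$, $i$ is idle, $j$ echoes $(i,h_i)$, and their mode
changes are suspended, then it sets $b_{ij}$ to $h_j$ with probability at least
$1-e^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one duel or trial. Let $\tau_0<\tau_1<\cdots$ be the activations of
$i$ from the one that ends the first wait, and let $\tau_N$ end the second.
By~\eqref{eq:floor}, $N$ is almost surely finite. Condition on
$\HH_{\tau_0-1}$, which determines all earlier duels and trials. The bounds
below hold under this conditioning, so $K$ successive outcomes can be compared
with a binomial variable and Hoeffding's inequality applies.

Call $k\ge1$ \emph{live} if $j$ is selected in $[\tau_{k-1},\tau_k-1]$, and let
$e_k$ be her last activation there. These notions depend only on $\tau_0$ and
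the schedule. For live $k$, player $i$ reads $X_j^{e_k}$ at $\tau_k$. For other
$k$ she reads the same strategy as at $\tau_{k-1}$. In particular $N$ is live.
The event $\{N>d\}$ is determined by $\HH_{\tau_d-1}$, so it is independent of
a tremble at $\tau_d$.

\emph{Duels.} Suppose that $h_j$ is one of the two contestants. The second wait
cannot end before the first live $k$, and there $i$ reads $h_j$ with
probability at least $1-p-q\ge\frac12+q$. So $h_j$ loses a match with
probability at most $e^{-2Kq^2}\le e^{-L}$. It plays fewer than $m$ matches,
which proves (a) for $|S_j|\ge3$.

\emph{Trials of $b\ne h_j$.} Now $p\le1/100$. In any mode, $j$ plays $h_j$ at
each activation with conditional probability at least
$(1-p)(1-q)/2\ge\kappa:=0.494$. If $k_1<k_2<\cdots$ are the live indices, then
$\Pr(N>k_r)\le(1-\kappa)^r$. A hit requires, for some $r$ and some $d\ge0$ in
$\{k_r-1,k_r-2\}$, that $N>d$ and that $i$ trembles at $\tau_d$. At least $r-1$
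live indices are at most $k_r-1$, and at least $r-2$ are at most $k_r-2$. Hence
\[
 \Pr(\text{hit})\le q\sum_{r\ge1}
 \left((1-\kappa)^{r-1}+(1-\kappa)^{\max\{r-2,0\}}\right)
 =q\left(1+\frac2\kappa\right)<5.1\,q .
\]
So $b$ is accepted with probability at most $e^{-2K(q/4)^2}\le e^{-L}$. This
completes (a).

\emph{Trials of $b=h_j$ under the hypotheses of (b).} For live $k\ge2$, let
$\tau_{d(k)}$ be the last activation of $i$ before $e_k$. Then
$d(k)\in\{k-2,k-1\}$, and at $e_k$ player $j$ reads what $i$ played at
$\tau_{d(k)}$. Put $a_k=\Pr(N>d(k))$ and let $A$ be the sum of the $a_k$ over
live $k\ge2$.

Let $E_k$ be the event that $N>d(k)$, $i$ trembles at $\tau_{d(k)}$, and
$X_j^{e_k}\ne h_j$. If $i$ trembles and makes no mistake, then $j$ reads
$X_i\ne h_i$ and plays the strategy other than $h_j$ with probability at least
$(1-p)/2\ge\kappa$. Thus $\Pr(E_k)\ge q(1-p)\kappa\,a_k$. On $E_k$ we have
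$d(k)<N\le k$, so the trial is a hit and $k\in\{N,N+1\}$. At most two of the
$E_k$ can therefore occur together, and
\begin{equation}\label{eq:hit}
 2\Pr(\text{hit})\ge q(1-p)\kappa A .
\end{equation}
If $N=k\ge2$ and the trial is not a hit, then $N>d(k)$ and $i$ intended $h_i$
at $\tau_{d(k)}$. So $i$ made a mistake there, or $j$ trembled or made a
mistake at $e_k$. This has probability at most $(2p+q)a_k$. Moreover
$\Pr(N\ge2)\ge\kappa$, because $j$ always plays $h_j$ with probability at least
$\kappa$. With~\eqref{eq:hit} we get
\[
 \kappa\le\Pr(\text{hit})+(2p+q)A
 \le\frac{\Pr(\text{hit})}q\left(q+\frac{2(2p+q)}{(1-p)\kappa}\right)
 \le0.087\,\frac{\Pr(\text{hit})}q .
\]
Hence $\Pr(\text{hit})>5.6\,q$, and $h_j$ fails to be accepted with probability
at most $e^{-2K(q/4)^2}\le e^{-L}$.
\end{proof}

We say that \emph{beliefs are correct} if $b_{ij}=h_j$ for all distinct honest
players $i$ and $j$.

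\begin{lemma}\label{le:beliefs}
Let revisions be suspended after step $s$. Conditionally on $\HH_s$, with
probability at least $1-3n^2mTe^{-L}$, beliefs are correct at all steps that
are within $T$ rounds but not within $D$ rounds after $s$.
\end{lemma}

\begin{proof}
Fix $i$ and $j$, and call an epoch of $i$ \emph{new} if it begins after $s$. At
most $T+1$ new epochs begin within $T$ rounds. By Lemma~\ref{le:exam}(a), the
probability that one of them sets $b_{ij}$ wrongly is at most $(T+1)me^{-L}$.
By a union bound over the pairs $(i,j)$, it remains to show that some new epoch
sets $b_{ij}$ within $D$ rounds, except with probability $2e^{-L}$. For
$|S_j|\ge3$ this follows from two applications of Lemma~\ref{le:time}(b).

Let $|S_j|=2$. Starting from any history, consider three consecutive stages.
The bounds come from Lemma~\ref{le:time}, and each is conditional on the
success of the earlier stages.
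\begin{enumerate}
\item After $B$ rounds both players are idle. This has probability at least
$1-2e^{-L}-2(B+1)\nu\ge0.9$.
\item The current epoch of $j$ ends within $W$ more rounds, and $i$ is still
idle after that step. This has probability at least $0.9$. Independently, with
probability at least $\nu/(nm)$, the coins of $j$ at that step make her echo
$(i,h_i)$.
\item Within $2W$ more rounds neither player changes mode, $i$ finishes her
current epoch and the next one, and the latter sets $b_{ij}$. Using
Lemma~\ref{le:exam}(b), this has probability at least
$1-2(2W+1)(\mu+\nu)-3e^{-L}\ge0.9$.
\end{enumerate}
So an attempt of $B+3W\le2B$ rounds succeeds with probability at least
$\nu/(2nm)$. There is room for $D/(2B)=2nmL/\nu$ attempts, and all of them fail
with probability at most $e^{-L}$.
\end{proof}

Fix a step $t$ after the first $T$ rounds. The \emph{window} consists of the
$T$ rounds that end with the round of $t$. We divide it into $\ell+1$
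\emph{phases} of $F$ rounds each.

\begin{lemma}\label{le:simulation}
With probability at least $1-\delta$ all of the following hold:
\begin{enumerate}
\item[(i)] the revisions in the window occur at distinct steps and use correct
beliefs;
\item[(ii)] every honest player revises in each of the first $\ell$ phases;
\item[(iii)] for every honest $i$, $Y_i^t$ is her plan at step $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{le:time}(a), the expected number of revisions in the window is at
most $nT\lambda=V$. Given a revision, another player revises at the same step
with probability at most $n\lambda$. Let $s$ be the step just before the window
or the step of a revision in it. Given $\HH_s$, the next revision comes within
$D$ rounds with probability at most $n(D+1)\lambda$. By
Lemma~\ref{le:beliefs}, the probability that it comes later in the window and
finds incorrect beliefs is at most $3n^2mTe^{-L}$. As $V+1\le2nT$, (i) fails
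with probability at most
\[
 (V+1)\left(n(D+2)\lambda+3n^2mTe^{-L}\right)\le\delta/4+6n^3mT^2e^{-L}.
\]
By Lemma~\ref{le:time}(c), (ii) fails with probability at most
$n\ell e^{-L}$.

The last activation of $i$ up to $t$ is a fixed step in the last two rounds of
the window. She intends her plan there unless she trembles or is not idle. If
she has two strategies, she becomes idle in the preceding $B$ rounds except
with probability $e^{-L}$, and she starts to echo during these $B+2$ rounds
with probability at most $(B+3)\nu$. So (iii) fails with probability at most
$n(q+(B+3)\nu+e^{-L})\le\delta/2+ne^{-L}$.

The three bounds add up to at most $3\delta/4+7n^3mT^2e^{-L}$, which is at most
$\delta$ by~\eqref{eq:L}.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{th:positive})]
Assume (i)--(iii). In the window the plans follow a best-response dynamics
without mistakes, so the argument of~\cite{NSVZ} applies. We recall it. Take an
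elimination sequence that ends in $x^*$. A best response to a profile of $G_k$
is NBR in none of $G_0,\dots,G_k$, so it belongs to $G_{k+1}$. Hence, once the
plans are in $G_k$, they stay there. They enter $G_{k+1}$ at the latest when
the player who removes strategies from $G_k$ revises, and by (ii) this happens
in the next phase. The sequence has length less than $\ell$, so at step $t$ the
plans equal $x^*$. By (iii), $Y^t=x^*$.
\end{proof}

\section{Incentive compatibility property}
As in~\cite{NSVZ,FP}, the \emph{total utility} of player $i$ is
$\limsup_{t\to\infty}E[u_i(X^t)]$. The sufficient condition for incentive
compatibility in~\cite{FP} again requires $p=O(1/(\eta R\,\ell\log\ell))$. Our
mechanism has an approximate guarantee that holds uniformly over schedules.

\begin{theorem}\label{th:ic}
Let $p$ be admissible, and let $G$ be NBR-solvable with clear outcome and with
utilities in $[0,1]$. Under the mechanism of Theorem~\ref{th:positive}, a
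player who deviates to any rule satisfying~\eqref{eq:floor} increases her total
utility by at most $2(np+\delta)$. The same bound holds for her expected
utility at each step after the first $T$ rounds.
\end{theorem}

\begin{proof}
Let $t$ be such a step. If player $i$ is honest, then
$E[u_i(X^t)]\ge u_i(x^*)-np-\delta$ by~\eqref{eq:actual}.

Suppose that she deviates. Take the elimination sequence that the clear outcome
provides for $i$, and let $G_k$ be the first subgame from which she removes
strategies. Each of $G_0,\dots,G_k$ contains all of $S_i$, and therefore any
belief about her. The earlier eliminations are made by honest players. So, on
the event of Lemma~\ref{le:simulation}, the proof of Theorem~\ref{th:positive}
shows that all honest players intend strategies of $G_k$ at step $t$. Hence
$\Pr(X^t\notin G_k)\le np+\delta$. Since $x^*$ maximizes $u_i$ on $G_k$, we get
$E[u_i(X^t)]\le u_i(x^*)+np+\delta$.
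\end{proof}

\begin{remark}
In the models of~\cite{KMR,Young}, a player's choice is replaced by a uniformly
random strategy with some probability $\varepsilon>0$. If this also happens to
the deviating player, then~\eqref{eq:floor} holds for \emph{every} deviation as
soon as $\delta\le\varepsilon$. The theorem does not cover a player who can
hold one strategy with no mistakes at all. Such a player stops the epochs of
the others and freezes their plans.
\end{remark}

\section{General games}\label{sec:general}
Lemma~\ref{le:simulation} does not depend on the game. It can therefore protect
other dynamics than best response.

\begin{theorem}\label{th:general}
For every $S$, every admissible $p$ and every $0<\delta<1/2$, some mechanism is
$(p,2\delta)$-correcting on the class of all games on $S$ that have a pure Nash
equilibrium.
\end{theorem}

This class contains the NBR-solvable games, so the negative results carry over,
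and Theorem~\ref{th:main} holds for it too.

\paragraph{The revision rule.}
Player $i$ also stores the beliefs $z_i$ that she held at her previous
revision. At a revision she is \emph{content} if her beliefs equal $z_i$ and
her plan is a best response to them. If she is not content, then with
probability $\theta$ she \emph{experiments} and draws a uniformly random plan.
In all other cases she keeps her plan. She then updates $z_i$. We take
\[
 \theta=\frac1{20nLW},\qquad
 \ell=5\left\lceil8(m/\theta)^{n+1}\ln(1/\delta)\right\rceil
\]
and define the other parameters as before. For fixed $n,m,q,\delta$, the number
$T$ is still bounded by a polynomial in $L$, so~\eqref{eq:L} can be met.

\begin{proof}[Proof (of Theorem~\ref{th:general})]
Call the players \emph{settled} if their plans $h$ form an equilibrium and
$z_i=h_{-i}$ for all $i$. Revisions with correct beliefs preserve this state.
Fix an equilibrium $x^*$, and split the first $\ell$ phases of the window into
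groups of five.

For a group that starts with plans $x$, we describe a \emph{script} of
experiments. There are none in the first phase, and none at all if $x$ is an
equilibrium. Otherwise fix a player $i$ who is not best responding at $x$. From
the second phase on:
\begin{itemize}
\item At her first revision, $i$ draws $x_i^*$ if $x_i^*\ne x_i$. If
$x_i^*=x_i$, she draws a fixed other strategy, and she draws $x_i^*$ at her
first later revision at which the other plans differ from $x_{-i}$.
\item Each $j\ne i$ draws $x_j^*$ at her first revision at which the plans
differ from $x$.
\end{itemize}
A prescribed experiment is skipped if the player is content, and there are no
other experiments. Thus the script has at most $n+1$ experiments on any
history.

Suppose that (i) and (ii) of Lemma~\ref{le:simulation} hold and that the script
is followed. After the first phase $z_j=x_{-j}$ for all $j$, so the players are
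settled if $x$ is an equilibrium. Otherwise no experiment is skipped: at the
first one $i$ is not best responding, and at each other one the player sees a
change since her previous revision. Player $i$ moves in the second phase. After
that the plans never equal $x$ again in this group, because $i$ returns to
$x_i$ only after some $j$ has left $x_j$ for good. So all $j\ne i$ hold $x_j^*$
by the end of the third phase. Since $x^*\ne x$, player $i$ holds $x_i^*$ by
the end of the fourth. After the fifth phase the players are settled.

To bound the probability that the script is followed, condition on the history
before the group and consider the process in which the coins for experiments
are forced to obey the script. Lemma~\ref{le:time}(a) still holds, so the group
has at most $5nF\lambda=1/(2\theta)$ revisions in expectation. With probability
at least $1/2$ it has at most $1/\theta$. The true probability of any such run
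is at least its probability in the forced process times
\[
 (\theta/m)^{n+1}(1-\theta)^{1/\theta}\ge\tfrac14(\theta/m)^{n+1}.
\]
So each group follows its script with conditional probability at least
$\frac18(\theta/m)^{n+1}$. By the choice of $\ell$, some group does so except
with probability $\delta$. Together with Lemma~\ref{le:simulation}, this shows
that $Y^t$ is an equilibrium with probability at least $1-2\delta$.
\end{proof}

\section{Conclusions}
The exponential amplification of mistakes found in~\cite{FP} affects every
mechanism with bounded recall (Theorem~\ref{th:recall}). A small reliable
memory and rare deliberate trembles remove it under all non-adaptive schedules
(Theorem~\ref{th:positive}). The resulting threshold is at least an absolute
constant, and it equals $1/2$ if and only if every player has at least three
strategies (Theorem~\ref{th:main}).

We have not determined the threshold when some player has two strategies, even
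for two players. The polynomial in Theorem~\ref{th:positive} has a high degree,
which we have not tried to reduce. It also remains open whether a constant
mistake probability can be corrected by a mechanism that is approximately
incentive compatible against players who never tremble.

\end{document}
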